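# Capacity and Pricing in Take-or-Pay Contracts: A SETH-Tight Square-Root Bound and a Sharp Congestion Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakr, Araldo, Başar and Chahed (2026) model a provider that chooses the capacity and price of an infrastructure shared by $N$ risk-averse firms. They compute a decision within $\eta$ of optimal in time proportional to $1/\eta$. We determine how far this dependence can be improved. We keep their logarithmic revenues and quadratic costs, and let the congestion coefficient depend on the pair of firms, as their uniqueness theorem permits.

Under their uniqueness condition, we reduce $1/\eta$ to $1/\sqrt\eta$. We then construct instances, satisfying the same condition, on which the exponent $1/2$ cannot be lowered unless the Strong Exponential Time Hypothesis (SETH) fails.

We also locate the threshold at which this obstruction disappears. Let $\delta$ be the operational cost parameter and let $G$ bound the congestion coefficients in absolute value. For equal risk weights, the problem is NP-hard at every fixed rational ratio $\delta/(NG)\in(1,2)$. From ratio $2$ on, it is solvable in time polynomial in the input length and $\log(1/\eta)$. For nonnegative coefficients the hard range is $(1/2,1)$ and the threshold is $1$. In particular, the original single-coefficient model admits an exponential improvement in the dependence on accuracy.

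## 1. Introduction

An infrastructure provider (InP) that sells take-or-pay contracts must choose a capacity and a price before firms commit to their usage. The firms congest one another, so the InP's demand curve is the outcome of a game. Even if this game is easy to solve at each price, the best price may be hard to find.

Sakr et al. (2026) give a dominance condition under which the firms have a unique variational equilibrium (VE). For logarithmic revenues and a common congestion coefficient, they optimize the price on a uniform grid. The grid has $\Theta(R)$ points, where the *resolution* $R$, defined in (4), grows like $1/\eta$. This leaves open whether so many prices must be examined, and whether the condition for uniqueness also makes pricing easy.

We answer both questions for pair-dependent congestion and quadratic investment cost. Running times in this section omit factors polynomial in the input length.

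- Under the uniqueness condition, time $\sqrt R$ suffices (Theorem 4).
- If, in addition, the congestion coefficients are nonnegative, time polynomial in $\log R$ suffices. With arbitrary signs, the same holds once $\delta\ge 2NG$ (Theorem 5).
- Both results are sharp. Below these thresholds the problem is NP-hard, and time $R^{1/2-\epsilon}$ would refute SETH (Theorem 6).
- On the same hard classes, a deterministic method that sees only approximate total revenue needs $R^{1-o(1)}$ evaluations. This bound is unconditional (Theorem 6).

For equal risk weights and a fixed rational ratio $c=\delta/(NG)$, the results are as follows.

| Coefficients | NP-hard; optimal exponent of $R$ is $1/2$ under SETH | Polynomial time |
|---|---|---|
| in $[-G,G]$ | $1<c<2$ | $c\ge2$ |
| in $[0,G]$ | $1/2<c<1$ | $c\ge1$ |

In this case the uniqueness condition of Sakr et al. is $c>1$. The lower bounds use a growing number of firms and asymmetric coefficients.

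Section 2 discusses earlier work and Section 3 sets up the game. Sections 4 and 5 state the upper and lower bounds. Section 6 relates them to edge computing, and Section 7 concludes. Complete proofs are in the appendices.

## 2. Related Work and Positioning

**Pricing with Externalities.** Candogan et al. (2012) compute an optimal uniform price in polynomial time for linear-quadratic utilities and positive externalities. Their argument rests on each consumer leaving the market at most once, the property also behind the $n$-step vectors of Pang and Chandrasekaran (1985). Theorem 5 extends this idea to mixed signs and nonlinear responses. With negative influences, Chen et al. (2011) show that finding an equilibrium can itself be PPAD-hard. In our instances the equilibrium is unique and easy to compute. Bracale and Michailidis (2026) study uniqueness and the learning of individual prices in signed networks with nonlinear utilities.

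**Bilevel Problems with One Leader Variable.** The closest hardness result is due to Sugishita and Carvalho (2025). They prove NP-completeness for bilevel linear programs with one upper-level variable, and extend it to a pricing problem. We borrow their idea of reading a truth assignment from the digits of that variable. Their follower solves a purpose-built linear program. Our followers each choose one scalar, pay the same price, and affect one another with relative strength $O(1/N)$. We also obtain the exact exponent of the accuracy.

**Approximate Solution Paths.** Mairal and Yu (2012) and Giesen et al. (2012) track parametric convex programs with $O(\varepsilon^{-1/2})$ pieces, where $\varepsilon$ is the gap in the objective value. Under strong convexity this gives $O(1/\eta)$ pieces for error $\eta$ in the solution. We obtain $O(\eta^{-1/2})$ pieces for error $\eta$ in the solution, in games that need not have a potential. The proof uses a discrete form of the inequalities of Kato (1972) and Savaré (1996), and adaptive bisection in the manner of Birman and Solomyak (1967).

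**Rectifier Networks.** The lower bound uses iterated sawtooth maps (Telgarsky, 2016) and the squaring identity of Yarotsky (2017). Rectifier networks are known to be expressible as complementarity problems (Aydinoglu et al., 2020). They have also been used for SETH bounds (Keles and Hegde, 2023) and for query bounds based on hidden hat functions (Berner et al., 2022). Our construction has to meet two further requirements. Every gate must be a paying customer, and the total loss of amplitude must be small enough to match the upper bound.

| Paper | Lower level | Upper bound | Lower bound for one price |
|---|---|---|---|
| Candogan et al. (2012) | positive externalities | polynomial | none |
| Sugishita and Carvalho (2025) | linear program | local optimum in polynomial time | NP-hard |
| Sakr et al. (2026) | common congestion | $R$ | none |
| This paper | pairwise congestion | $\sqrt R$ or polynomial | $R^{1/2-o(1)}$ under SETH, up to the threshold |

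## 3. System Model and Stackelberg Game

### 3.1 System Overview and Notation

There are $N\ge2$ firms and $T$ time slots. The InP chooses a capacity $C\in[0,\overline C]$ and a price $\theta\in[0,\overline\theta]$. Firm $i$ commits to $h_i^t\ge0$ in slot $t$, subject to $\sum_i h_i^t\le C$. Its revenue is a positive random multiple of $\ln(1+h_i^t)$.

The firm maximizes expected profit minus $\beta_i\ge0$ times the slotwise Conditional Value-at-Risk (CVaR) of its loss. By translation invariance and positive homogeneity of CVaR, its utility is

$$
(1+\beta_i)\sum_t\Big[a_i^t\ln(1+h_i^t)-\theta h_i^t-\frac\delta2(h_i^t)^2-h_i^t\sum_{j\ne i}\gamma_{ij}h_j^t\Big].
$$

Here $\delta>0$, and $a_i^t>0$ is the risk-adjusted revenue coefficient, written $A_i^t/(1+\beta_i)$ by Sakr et al. Every positive value of $a_i^t$ can be obtained by rescaling the revenue. The matrix $\Gamma=(\gamma_{ij})$ has zero diagonal. The procedure of Sakr et al. treats the case $\gamma_{ij}=\gamma\ge0$ for $i\ne j$.

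All these parameters and the tolerance $\eta$ are rational. Their total binary length, including the cost coefficients below, is $L$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

### 3.2 Follower Game

A VE solves the variational inequality of the stacked disutility gradients on the shared feasible set. Theorem 8 of Sakr et al. shows that this map is strongly monotone, so that the VE is unique, when

$$
\delta>\max_{i,j}|\gamma_{ij}|\cdot\max_i\xi_i,\qquad \xi_i=\frac N2+\frac{\sum_j(1+\beta_j)}{2(1+\beta_i)}. \tag{U}
$$

We always have $\max_i\xi_i\ge N$, with equality when the $\beta_i$ are equal.

**Definition 1.** Fix rationals $\sigma\in[0,1]$ and $c>(1+\sigma)/2$. The class $\mathcal I(\sigma,c)$ consists of the instances with

$$-\sigma G\le\gamma_{ij}\le G,\qquad G=\frac{\delta}{cN},$$

that have equal $\beta_i$ or satisfy (U). An instance is *admissible* if it satisfies (U) or belongs to this fixed class.

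Write $\Gamma=\mu\mathbf 1\mathbf 1^\top+\Gamma'$, with the following choices.

- Under (U), take $\mu=0$ and $\kappa=1-1/N$.
- In $\mathcal I(\sigma,c)$, take $\mu=(1-\sigma)G/2$ and $\kappa=(1+\sigma)/(2c)$.

In both cases $0\le\mu\le\delta/N$, and all absolute row and column sums of $\Gamma'$ are at most $\kappa\delta$. Thus $\|\Gamma'\|_2\le\kappa\delta$. With $K=1/(1-\kappa)$, which is $N$ or a constant,

$$
x^\top(\delta I+\Gamma)x\ \ge\ x^\top(\delta I+\Gamma')x\ \ge\ \frac\delta K\|x\|_2^2. \tag{1}
$$

**Lemma 2.** *In an admissible instance, the game in slot $t$ without the capacity constraint has a unique equilibrium $\hat h^t(\theta)$ for every real $\theta$. Its total $\hat s^t(\theta)$ is nonincreasing and $NK/\delta$-Lipschitz. The VE is unique, and its total in slot $t$ is $\min\{\hat s^t(\theta),C\}$.*

*Proof.* Without the constraint, the factors $1+\beta_i$ play no role. The remaining gradient map is strongly monotone by (1). A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution (Facchinei and Pang, 2003, Theorem 2.3.3).

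Comparing the solutions at two prices gives $(\delta/K)\|\Delta h\|_2^2\le-\Delta\theta\,\Delta s$. Together with $(\Delta s)^2\le N\|\Delta h\|_2^2$, this proves the claims about $\hat s^t$.

The VE is unique by (1) if the $\beta_i$ are equal, and by (U) otherwise. If $\hat s^t\le C$, then $\hat h^t$ is the VE in slot $t$. If $\hat s^t>C$, the constraint binds, because a VE with slack would equal $\hat h^t$. ∎

In a fixed slot, firm $i$ faces the effective price $z_i=\theta+(\Gamma h)_i$. Its unconstrained best response is

$$
\rho_i(z)=\left(\frac{\sqrt{(z-\delta)^2+4a_i\delta}-z-\delta}{2\delta}\right)^{+}. \tag{2}
$$

This function is convex, nonincreasing and $1/\delta$-Lipschitz on $\mathbb R$. It is positive exactly when $z<a_i$.

### 3.3 Leader Problem

The investment cost is a polynomial of degree at most two. By Lemma 2, the InP maximizes

$$
\Phi(C,\theta)=\theta\sum_t\min\{\hat s^t(\theta),C\}-\mathrm{Cost}(C). \tag{3}
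$$

A feasible pair is *$\eta$-optimal* if its value is within $\eta$ of the maximum. Define

$$
R=2+\frac{T\overline\theta}{\eta}\Big(\overline C+\frac{N\overline\theta}{\delta}\Big),\qquad \varepsilon=\frac{N\overline\theta}{4\delta R}\le\frac{\eta}{4T\overline\theta}. \tag{4}
$$

Up to a constant factor, $R$ is the number of grid prices in Proposition 15 of Sakr et al. Unlike $1/\eta$, it does not depend on the unit of money.

## 4. Equilibrium Characterization and Computation

Both algorithms first approximate the demand curves and then apply the following lemma, proved in Appendix A.

**Lemma 3.** *For an admissible instance, suppose that each $\hat s^t$ is given within $\varepsilon$ on $[0,\overline\theta]$ by a piecewise polynomial, possibly discontinuous. Suppose there are $P$ pieces in total, each of degree and encoding length $L^{O(1)}$. Then an $\eta$-optimal pair can be computed in time $P\,L^{O(1)}$.*

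### 4.1 A Square-Root Procedure

**Theorem 4.** *For admissible instances, and in particular under (U), an $\eta$-optimal pair can be computed deterministically in time $L^{O(1)}\sqrt R$.*

*Proof sketch.* A convex monotone response cannot increase the total curvature of its input beyond its Lipschitz factor and a boundary term. Contraction then bounds the total curvature of the equilibrium path, however often firms enter and leave.

Convexity also gives a stopping test. If the commitment vectors at the ends and midpoint of an interval nearly fit an affine function, then so does the whole path on that interval. Bisecting until this test succeeds produces $O(K^2\sqrt{NR})$ pieces per slot. Appendix B has the details. ∎

### 4.2 A Polynomial Procedure above the Threshold

**Theorem 5.** *If $c\ge1+\sigma$, an $\eta$-optimal pair for an instance of $\mathcal I(\sigma,c)$ can be computed in time $L^{O(1)}$. This covers every instance with nonnegative coefficients that satisfies (U).*

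*Proof sketch.* Each effective price increases with $\theta$ at rate at least $1/N$. Away from $2N$ special prices, demand extends holomorphically to a disc whose radius is proportional to the distance from those prices. A graded mesh and interpolation of degree $O(\log(NR))$ therefore suffice. Appendix C has the details. ∎

## 5. Lower Bounds

SETH states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\epsilon)n})$ (Impagliazzo and Paturi, 2001).

**Theorem 6.** *Fix rationals $\sigma\in[0,1]$ and $(1+\sigma)/2<c<1+\sigma$. The following hold on $\mathcal I(\sigma,c)$, even with one slot, zero investment cost and equal risk weights.*

1. *Computing an $\eta$-optimal pair is NP-hard.*
2. *Under SETH, no deterministic algorithm computes one in time $L^{O(1)}R^{1/2-\epsilon}$, for any fixed $\epsilon>0$.*
3. *Suppose a deterministic algorithm knows $N,\delta,\overline C,\overline\theta,\eta$, but learns about the firms only by querying the revenue $\theta\hat s(\theta)$ with error up to $\eta/2$. Then it needs $R^{1-o(1)}$ queries on a family with $L=R^{o(1)}$.*

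For $\sigma=1$, all these instances satisfy (U). Theorem 4 escapes the third bound because it inspects individual commitments.

*Proof sketch.* Most firms form a bulk whose demand falls as the price rises. For $c<1+\sigma$, the resulting relief from congestion can exactly offset the price rise for a constant fraction of the firms. These insulated firms act as the gates of a rectifier network with weights $O(1/N)$.

The network reads $n$ truth values from the price, in $\sqrt n$ blocks of $\sqrt n$ bits. It flattens the InP's revenue curve and adds a bump at each satisfying assignment. The bumps have height $2^{-2n-o(n)}$, so $R=2^{2n+o(n)}$. Appendix D has the details. ∎

## 6. Application to Mobile Edge Computing

The case study of Sakr et al. uses a common $\gamma=0.01$, with $\delta=0.0365$ for three firms and $\delta=0.175$ for ten. The ratios $c$ are about $1.22$ and $1.75$, so Theorem 5 applies with $\sigma=0$. With three firms, $T=43{,}800$, $\overline C=5000$ and $\overline\theta=2000$, a tolerance of 1000 dollars gives $R\approx1.5\times10^{10}$ but $\log_2R\approx34$.

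Both ratios also lie in $(1,2)$. At this level of dominance, worst-case tractability for large $N$ therefore depends on the sign of the cross effects. These comparisons concern proved bounds; we have not run experiments.

## 7. Conclusion

With pairwise congestion and under the uniqueness condition of Sakr et al., the dependence $1/\eta$ improves to $1/\sqrt\eta$, and under SETH no smaller exponent is possible. In the classes $\mathcal I(\sigma,c)$, polynomial time is attainable exactly when $c\ge1+\sigma$, unless P = NP. Our hard instances have asymmetric coefficients and very small commitments, for which revenue is almost linear. We have not determined the optimal exponent for symmetric $\Gamma$ below the threshold.

---

# Supplementary Material

## Appendix A. Step-by-Step Proof of Lemma 3

Replace each $\hat s^t$ in (3) by its approximation $\tilde s^t$. By (4), this changes the objective by at most $\eta/4$. Merge the $T$ partitions and consider one of the resulting closed intervals.

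For fixed $\theta$, the approximate objective is piecewise quadratic in $C$. It is therefore maximized at one of the following candidates:

- the bounds $0$ and $\overline C$;
- the breakpoints $\tilde s^t(\theta)$;
- if the cost is strictly convex, the solutions of $\mathrm{Cost}'(C)=k\theta$ for $0\le k\le T$.

Every candidate is a polynomial in $\theta$. Cut the interval at the roots of their nonzero pairwise differences. On each part the order of the candidates is fixed, so each feasible candidate has a polynomial objective. Its maximum lies at an endpoint or at a root of its derivative.

Real roots of rational univariate polynomials can be isolated, compared and approximated in polynomial time (Basu et al., 2006, Chapter 10). Each interval thus takes time $L^{O(1)}$. Over all intervals, select a candidate whose approximate objective is within $\eta/4$ of the best.

By Lemma 2, $\Phi$ has Lipschitz constant $2^{L^{O(1)}}$. Rounding to a feasible rational pair with $L^{O(1)}$ digits loses at most another $\eta/4$. The total loss is at most $2\cdot\eta/4+\eta/4+\eta/4=\eta$. ∎

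## Appendix B. Step-by-Step Proof of Theorem 4

Fix a slot. In this appendix $\|\cdot\|$ is the maximum norm.

**A contractive parametrization.** The map $F_p(h)_i=\rho_i(p+(\Gamma'h)_i)$ is a $\kappa$-contraction. Its fixed point $h^\circ(p)$ is $K/\delta$-Lipschitz in $p$, and

$$
\|h-h^\circ(p)\|\le K\|h-F_p(h)\|\quad\text{for all }h. \tag{5}
$$

Put $S(p)=\sum_ih_i^\circ(p)$ and $\vartheta(p)=p-\mu S(p)$. Then $h^\circ(p)=\hat h(\vartheta(p))$.

The argument of Lemma 2, applied to $\Gamma'$, shows that $S$ is nonincreasing and $NK/\delta$-Lipschitz. Hence all difference quotients of $\vartheta$ lie in $[1,1+K]$. Iterating $F_p$ with rounding computes $h^\circ(p)$ in time polynomial in $L$ and the number of digits involved. Bisection on $p$ then does the same for $\hat h(\theta)$.

For a function $v$ on a finite uniform grid of step $\tau$, write $\Delta^2v(p)=v(p-\tau)-2v(p)+v(p+\tau)$. Let $V(v)$ be the sum of $|\Delta^2v|$ over the interior grid points.

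**Lemma B1 (total curvature).** *For every $i$, $V(h_i^\circ)\le2K^2\tau/\delta$.*

*Proof.* Put $v=-(p+(\Gamma'h^\circ)_i)/\delta$. Then $h_i^\circ=\varphi(v)$, where $\varphi$ is convex, nondecreasing and 1-Lipschitz. Since $1+\kappa K=K$, the increments of $v$ on the grid are at most $K\tau/\delta$ in absolute value.

Let $d\in[0,1]$ be a subgradient of $\varphi$ at $v(p)$. Convexity gives $\Delta^2h_i^\circ(p)\ge d\,\Delta^2v(p)$, and so

$$(\Delta^2h_i^\circ)^-\le(\Delta^2v)^-.$$

Using $|x|=2x^-+x$ and summing, we obtain

$$V(h_i^\circ)\le V(v)+\sum_p\Delta^2\big(\varphi(v)-v\big)(p).$$

The last sum telescopes to the difference of two increments of $\varphi(v)-v$. The function $x\mapsto\varphi(x)-x$ is 1-Lipschitz, so this sum is at most $2K\tau/\delta$.

Finally, $V(v)\le\kappa\max_jV(h_j^\circ)$. Maximizing over $i$ and rearranging proves the claim. ∎

For an interval $J=[p_0,p_1]$ with midpoint $\bar p$, define

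$$d(J)=\|h^\circ(p_0)-2h^\circ(\bar p)+h^\circ(p_1)\|.$$

**Lemma B2 (three-point test).** *Let $\ell$ be the affine function that agrees with $h^\circ$ at $p_0$ and $p_1$. Then $\|h^\circ-\ell\|\le2Kd(J)$ throughout $J$.*

*Proof.* Each coordinate of the residual $\ell(p)-F_p(\ell(p))$ is concave in $p$ and vanishes at both endpoints. It therefore lies between zero and twice its value at the midpoint.

At the midpoint, $\|\ell-h^\circ\|=d(J)/2$, so the residual has norm at most $(1+\kappa)d(J)/2\le d(J)$. Hence its norm is at most $2d(J)$ on $J$, and (5) applies. ∎

**The procedure.** Find a rational $p_*$ with $-2\overline\theta\le\vartheta(p_*)\le-\overline\theta$. Start from the interval $[p_*,p_*+4\overline\theta]$. At its right end, $\vartheta\ge2\overline\theta$.

Set $\zeta=\varepsilon/(8NK^2)$. Evaluate $h^\circ$ within $\zeta/8$, storing one value per point. Bisect an interval whenever its computed $d(J)$ exceeds $\zeta$.

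**Accuracy.** A final interval has $d(J)\le3\zeta/2$. By Lemma B2, the computed chord is within $4K\zeta$ of $h^\circ$. Summing the coordinates gives a continuous piecewise affine $\tilde S$ with $|\tilde S-S|\le\varepsilon/(2K)$.

Let $\tilde\vartheta(p)=p-\mu\tilde S(p)$. By Lemma 2,

$$|\hat s(\tilde\vartheta(p))-\tilde S(p)|\le\Big(1+\frac{\mu NK}{\delta}\Big)|S(p)-\tilde S(p)|\le\varepsilon.$$

Since $\mu\varepsilon\le\overline\theta$, the polygonal curve $(\tilde\vartheta,\tilde S)$ starts at an abscissa at most $0$ and ends at one at least $\overline\theta$. For each $\theta\in[0,\overline\theta]$, keep the first point of the curve with that abscissa. This defines an $\varepsilon$-approximation of $\hat s$ with at most one affine piece per segment.

**Number of pieces.** A bisected interval has $d(J)>\zeta/2$. Apply Lemma B1 to the grid formed by the endpoints and midpoints of all dyadic intervals of depth $j$. This gives

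$$\sum_Jd(J)\le 4NK^2\overline\theta\,2^{-j}/\delta.$$

So at most $\min\{2^j,B2^{-j}\}$ intervals of depth $j$ are bisected, where

$$B=\frac{8NK^2\overline\theta}{\delta\zeta}=256NK^4R.$$

The sum over $j$ is at most $4\sqrt B$, and the depth is $O(\log B)$. Lemma 3 completes the proof. ∎

## Appendix C. Step-by-Step Proof of Theorem 5

Fix a slot and write $z(\theta)=\theta\mathbf 1+\Gamma\hat h(\theta)$. Since $c\ge1+\sigma$, the absolute row sums of $\Gamma$ are at most $(1-1/N)\delta$. Lemma 2 holds with $K\le2$.

**Lemma C1.** *If $\theta'>\theta$, then $z_i(\theta')-z_i(\theta)\ge(\theta'-\theta)/N$ for every $i$.*

*Proof.* Let $v=(z(\theta')-z(\theta))/(\theta'-\theta)$. By (2), $v=\mathbf 1-\Gamma Ev$ for a diagonal matrix $E$ with entries in $[0,1/\delta]$. Put $g=(N-1)/(cN)$ and $U=1/(1-\sigma g)$.

The contraction $v\mapsto\mathbf 1-\Gamma Ev$ sends $[0,U]^N$ into $[1-gU,\,U]^N$. Moreover,

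$$1-gU=\frac{1-(1+\sigma)g}{1-\sigma g}\ge\frac1N.$$

Its unique fixed point therefore lies in $[1/N,U]^N$. ∎

**Lemma C2.** *Suppose each $z_i(\theta_0)$ is at distance at least $r>0$ from both $a_i$ and $\delta$. Then $\hat s$ extends holomorphically to $|\theta-\theta_0|<r/(16N^2)$, and there $|\hat s(\theta)-\hat s(\theta_0)|\le r/(4\delta)$.*

*Proof.* Let $\mathcal D_i$ be the closed complex disc of radius $r/(8N)$ about $z_i(\theta_0)$. We first extend $\rho_i$ to $\mathcal D_i$. If $z_i(\theta_0)>a_i$, the extension is zero.

Otherwise put $\chi(z)=\sqrt{(z-\delta)^2+4a_i\delta}$ and $\chi_0=\chi(z_i(\theta_0))\ge r$. Both roots of $\chi^2$ are at distance $\chi_0$ from $z_i(\theta_0)$. Hence $\chi$ has a holomorphic branch near $\mathcal D_i$, with $|\chi|\ge\chi_0/2$ on $\mathcal D_i$. Since $4a_i\delta\le\chi_0^2$,

$$|\rho_i''|=\frac{2a_i}{|\chi|^3}\le\frac4{\delta r}.$$

In both cases, $|\rho_i'|\le(1+1/(2N))/\delta$ on $\mathcal D_i$.

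The map $z\mapsto\theta\mathbf 1+\Gamma\rho(z)$ is therefore a $(1-1/(2N))$-contraction on $\prod_i\mathcal D_i$. It maps this set into itself when $|\theta-\theta_0|\le r/(16N^2)$. Its iterates from $z(\theta_0)$ are holomorphic in $\theta$ and converge uniformly. For real $\theta$ they are real, so their limit is $z(\theta)$.

Finally, each $\rho_i$ differs from its value at the center by at most $(2/\delta)\,r/(8N)$. Summing over $i$ gives the bound. ∎

**The mesh.** Bisect $[0,\overline\theta]$ as follows. For an interval $J$ with midpoint $\theta_0$, put $r=48N^2|J|$ and compute $z(\theta_0)$ within $r/2$. Stop in either of two cases:

1. $|J|\le\varepsilon\delta/(2N)$;
2. every computed $z_i$ is at distance at least $3r/2$ from both $a_i$ and $\delta$.

If $J$ is bisected, some $z_i(\theta_0)$ is within $2r$ of $a_i$ or $\delta$. By Lemma C1, such midpoints lie in $2N$ intervals of length at most $4rN$. Thus $O(N^4)$ intervals are bisected at each of the $O(\log R)$ depths.

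**The approximation.** In the first case, a constant approximates $\hat s$ within $\varepsilon$, by Lemma 2.

In the second case, Lemma C2 gives a disc of radius $3|J|$. By Cauchy's estimate and the interpolation remainder formula, interpolation at $k$ equally spaced points of $J$ has error at most $2^{-k}r/(4\delta)$. This is at most $\varepsilon/2$ for some $k=O(\log(NR))$. Errors in the nodal values are amplified by a factor of at most $2^k$, so $L^{O(1)}$ digits suffice.

Lemma 3 now gives the running time. An instance with nonnegative coefficients that satisfies (U) has $\gamma_{ij}\le\delta/N$, so it belongs to $\mathcal I(0,1)$. ∎

## Appendix D. Step-by-Step Proof of Theorem 6

Constants in this appendix depend only on $\sigma$ and $c$. We first work with *linear games*. These have one slot, $\delta=1$, prices $\theta\in[0,1]$, revenues $a_ih_i$ with $a_i\in[1,4]$, and $\gamma_{ij}\in[-\sigma G,G]$ with $G=1/(cN)$. Their equilibrium equations are

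$$h_i=(a_i-\theta-(\Gamma h)_i)^+. \tag{6}$$

By (1), the solution is unique. Write $\mathrm{Rev}(\theta)=\theta\sum_ih_i$, and let $u=1-\theta$.

### D.1 Simulating a network by firms

A *network with weight bound $\omega$* is a system of $M$ equations

$$y_v=\Big(b_v-r_vu+\sum_{v'}W_{vv'}y_{v'}\Big)^+, \tag{7}$$

where $|b_v|\le1/2$, $0\le r_v\le\omega$, $|W_{vv'}|\le\omega$ and $W_{vv}=0$. The indices $v$ are called gates, and one gate $o$ is the output. Cycles are allowed.

**Lemma D1.** *There are integer constants $k_0,k_1\ge4$ with the following property. From a network with $M$ gates and weight bound $\omega=1/(k_1M)$, one can build in polynomial time a linear game with $N=k_0M$ firms such that*

$$\sum_ih_i=\Lambda(1+u)+y_o$$

*for every $u\in[0,1]$ and every solution $y$ of (7). The number $\Lambda\ge1$ depends only on $M$, and $\Lambda=\Theta(N)$.*

*Proof.* The firms are one *sensor*, one firm per gate, one *copy* of the output gate, and $N_0=N-M-2$ *bulk* firms. Put

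$$q=\frac{1-\sigma G(N_0-1)}{N_0},\qquad\text{so that}\qquad \frac qG=\frac{cN-\sigma(N_0-1)}{N_0}.$$

As $k_0\to\infty$, the ratio $q/G$ tends to $c-\sigma$, uniformly in $M$. This limit lies in $(0,1)$, and this is the only use of $c<1+\sigma$. We can therefore fix $k_0$, and then $k_1$, so that $\omega\le q\le G-\omega$. Also $q\le G\le1/(2M)$.

Let $\bar a=2+q$. Define the firms by the following table, in which all unlisted coefficients are zero.

| Firm | Revenue coefficient | Congestion coefficients in its row |
|---|---|---|
| sensor | $1$ | none |
| bulk | $\bar a$ | $-\sigma G$ on other bulk firms; $q$ on each gate |
| gate $v$ | $\bar a+(1-q)b_v$ | $q$ on each bulk firm; $q-(1-q)W_{vv'}$ on gate $v'\ne v$; $(1-q)r_v$ on the sensor |
| copy | $\bar a+b_o$ | $q$ on each bulk firm; $q-W_{ov'}$ on each gate $v'$; $r_o$ on the sensor |

All these numbers lie in the allowed ranges.

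Let $y$ solve (7), and let $\zeta_v$ denote the expression inside the positive part. Since $\max y\le1/2+(\max y)/4$, we have $Y:=\sum_vy_v\le M$. Hence

$$S:=(\bar a-\theta)/q-Y\ge0.$$

Assign $u$ to the sensor, $S/N_0$ to each bulk firm, $y_v$ to gate $v$, and $y_o$ to the copy. We check (6), using $q(S+Y)=\bar a-\theta$. The expression inside the positive part of (6) takes the following values.

- For the sensor, it is $u$.
- For a bulk firm, it is $qS+\sigma G(N_0-1)S/N_0=S/N_0$.
- For gate $v$, it is $qy_v+(1-q)\zeta_v$. Its positive part is $y_v$, because $y_v=\zeta_v^+$.
- For the copy, it is $\zeta_o$.

This assignment is thus the equilibrium. Its total is $(\bar a-\theta)/q+u+y_o$, which has the stated form with $\Lambda=1+1/q$. ∎

### D.2 Two test functions

Fix integers $D,n_0\ge1$, and put $m=2^{n_0+1}$ and $\tau=m^{-2D}$. Divide $[0,1]$ into $m$ equal cells. Let $\mathrm{saw}$ be the continuous function that vanishes at $0$ and maps each cell affinely onto $[0,1]$. For $x\in[0,1]$, define $x_0=x$ and $x_{\ell+1}=\mathrm{saw}(x_\ell)$.

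**The formula test.** Take a CNF formula whose variables form $D$ blocks of size $n_0$, numbered $0,\dots,D-1$. Label the $2^{n_0}$ cells in $[1/4,3/4]$ by the assignments of a block. Let $H_j$ be the symmetric triangular hat of height one on cell $j$.

For a clause $k$, let $J(k,\ell)$ be the set of labeled cells whose assignment to block $\ell$ makes some literal of $k$ true. Define

$$
U_k(x)=\sum_{\ell<D}\ \sum_{j\in J(k,\ell)}H_j(x_\ell),\qquad f(x)=\Big(\tfrac12-\sum_k\big(\tfrac12-U_k(x)\big)^+\Big)^+.
$$

**Lemma D2.** *If the formula is unsatisfiable, then $f\equiv0$. If it is satisfiable, then $\max f=1/2$.*

*Proof.* If $f(x)>0$, then every $U_k(x)$ is positive. For each $\ell$, at most one hat is positive at $x_\ell$. The labels of these hats, completed arbitrarily, satisfy every clause.

Conversely, let $j_0,\dots,j_{D-1}$ be the cells of a satisfying assignment. Put $x_D=1/2$. Working backwards, choose $x_\ell$ in cell $j_\ell$ with $\mathrm{saw}(x_\ell)=x_{\ell+1}$. Each $x_{\ell+1}$ lies in $[1/4,3/4]$, so

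$$H_{j_\ell}(x_\ell)=1-2|x_{\ell+1}-\tfrac12|\ge\tfrac12.$$

Thus every $U_k(x_0)\ge1/2$, and $f(x_0)=1/2$. ∎

**The hat tests.** For $j=1,\dots,1/(2\tau)$, define

$$f_j(x)=\frac{\big(\tau-|x-(2j-1)\tau|\big)^+}{2\tau}.$$

These functions have maximum $1/2$ and are positive on pairwise disjoint sets.

### D.3 Writing a test function into the revenue curve

Let $M=6mD+2+n_1$. For the formula test, $n_1$ is the number of clauses plus one. For a hat test, $n_1=3$. Take $\omega$ and $\Lambda$ from Lemma D1, and set

$$
\lambda=\frac{\omega m}2\le1,\qquad w=\frac{\omega^4\lambda^D}{16\Lambda},\qquad \Delta=\Lambda w^2\tau,\qquad x=\min\{u/w,1\}.
$$

**Lemma D3.** *For each test function $f$ above, a linear game with $N=k_0M$ firms and the following properties can be built in time polynomial in $M$.*

1. *If $f(x)=0$, then $\mathrm{Rev}(\theta)\le\Lambda+2\Delta$. For fixed $m,D,M,\theta$, this revenue is the same for all tests that vanish at $x$.*
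2. *If $f(x)=1/2$ and $u=wx$, then $\mathrm{Rev}(\theta)\ge\Lambda+4\Delta$.*

*Proof.* **Step 1: the required output.** Suppose the output gate takes the value $y_o=\Lambda w^2e$. With $X=u/w\ge x$, Lemma D1 gives

$$\mathrm{Rev}(\theta)=\Lambda(1-u)(1+u+w^2e)=\Lambda+\Lambda w^2\big[e-X(X+we)\big]. \tag{8}$$

We will make $e$ close to $x(x+we)+8\tau f(x)$, using a feedback loop.

Let $\pi(x)=x(1-x)$, and let $P$ be its piecewise affine interpolant at the cell endpoints. On each cell, $\pi-P=m^{-2}\,\pi\circ\mathrm{saw}$. Iterating this identity, as in Yarotsky (2017), shows that

$$\tilde\pi(x):=\sum_{\ell<D}m^{-2\ell}P(x_\ell)\quad\text{satisfies}\quad0\le\pi-\tilde\pi\le\tau/4.$$

For $e\in[0,2]$, put $x'=x/2+we/4$ and $x''=we/4$. Both lie in $[0,1]$, and

$$x(x+we)=2x-4\pi(x')+4\pi(x'').$$

Define

$$E(x,e)=2x-4\tilde\pi(x')+4\tilde\pi(x'')+\tau+8\tau f(x).$$

Then

$$0\le E(x,e)-x(x+we)-8\tau f(x)\le2\tau. \tag{9}$$

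Since $w,\tau\le1/16$, it follows that $0\le E\le1+2w+6\tau\le2$. By continuity, $E(x,\cdot)$ has a fixed point $e\in[0,2]$. When $f(x)=0$, this fixed point can be chosen independently of $f$.

With this $e$, both conclusions follow from (8) and (9). It remains to build a network that has a solution with $y_o=\Lambda w^2e$ for every $u$.

**Step 2: the input and three chains.** Define the gains

$$g_\ell=\omega^2w\lambda^\ell m^{-2\ell},\qquad\text{so that}\qquad g_{\ell+1}=\frac{\omega g_\ell}{2m}.$$

The input gate is $y_{\rm in}=(\omega w-\omega u)^+=\omega w(1-x)$. We have

$$g_0x=g_0-\omega y_{\rm in},\qquad g_0\frac{we}4=\frac{\omega^2}{4\Lambda}y_o.$$

Thus $g_0x$, $g_0x'$ and $g_0x''$ are affine in $y_{\rm in}$ and $y_o$, with weights at most $\omega$ in absolute value.

For each $\xi\in\{x,x',x''\}$, build a chain of $D$ layers. Layer $\ell$ consists of $2m$ gates with values

$$g_\ell\Big(\xi_\ell-\frac j{2m}\Big)^+,\qquad 0\le j<2m.$$

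Let $F$ be $A$-Lipschitz, vanish at $0$, and be affine between consecutive multiples of $1/(2m)$. Then $F$ is a linear combination of these hinge functions, with coefficients at most $2A$ in absolute value. Consequently,

$$\frac{\omega g_\ell}{2A}F(\xi_\ell)\ \text{ is a combination of the gates of layer }\ell\text{ with weights in }[-\omega,\omega]. \tag{10}$$

Taking $F=\mathrm{saw}$ and $A=m$ produces $g_{\ell+1}\xi_{\ell+1}$, which feeds the next layer.

**Step 3: the test gates.** A sum of distinct hats $H_j$ is $2m$-Lipschitz. By (10), $(g_D/2)U_k(x)$ is a permitted combination of the gates in the chain of $x$.

For the formula test, add one gate per clause, with value $(g_D/2)(1/2-U_k)^+$. Add one more gate, with bias $\omega g_D/4$ and weight $-\omega$ on each clause gate. Its value is $(\omega g_D/2)f(x)$.

For a hat test centered at $x^*$, add instead the three gates $g_0(x-x^*+i\tau)^+$ for $i=1,0,-1$. Their combination with coefficients $1,-2,1$ equals $2g_0\tau f(x)$.

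**Step 4: the output gate.** The quantity $\Lambda w^2E(x,e)$ is now an affine function of the other gates. Its terms use disjoint sets of gates, with the following weights.

| Term of $E$ | Gates used | Bound on the absolute weights |
|---|---|---|
| $2x$ | input gate | $2\Lambda w/\omega$ |
| $-4\tilde\pi(x')$ and $4\tilde\pi(x'')$ | layer $\ell$ of the two chains | $8\Lambda w/(\omega^2\lambda^\ell)$ |
| $8\tau f$, formula test | last test gate | $16\Lambda w/(\omega^3\lambda^D)$ |
| $8\tau f$, hat test | three test gates | $8\Lambda w/\omega^2$ |

By the choice of $w$, each bound is at most $\omega$. All biases in the network are at most $w$ in absolute value, and no gate reads itself.

Since $e=E(x,e)\ge0$, the listed gate values solve (7) with $y_o=\Lambda w^2e$. The network has exactly $M$ gates, and Lemma D1 supplies the game. ∎

### D.4 Returning to logarithmic revenues

**Lemma D4.** *Given a linear game and a rational $\eta\in(0,1)$, one can build in polynomial time an instance of $\mathcal I(\sigma,c)$ with one slot, zero investment cost and equal risk weights, such that $R=\Theta(N/\eta)$ and, for all $\theta\in[0,\overline\theta]$,*

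$$\hat s(\theta)\le\overline C,\qquad\big|\theta\hat s(\theta)-\mathrm{Rev}(\theta/\overline\theta)\big|\le\eta/2.$$

*Proof.* Let $Z=32K^2N/\eta$, where $K$ is the constant of the class. Use the revenue coefficients $Za_i$, the matrix $Z^2\Gamma$, and

$$\delta=Z^2,\qquad\overline\theta=Z,\qquad\overline C=4KN/Z.$$

Then $R=2+(4K+1)N/\eta$.

Put $v=Z\hat h(\theta)$. Dividing the equilibrium conditions by $Z$ shows that $v$ solves (6) at the price $\theta/Z$, with $a_i$ replaced by $a_i'=a_i/(1+v_i/Z)$. By (1) and complementarity,

$$\|v\|_2^2/K\le v^\top(I+\Gamma)v\le v^\top a'.$$

Hence $\|v\|_2\le4K\sqrt N$, which gives $\hat s\le\overline C$.

Let $h$ be the equilibrium of the linear game at the price $\theta/Z$. Strong monotonicity gives

$$\|v-h\|_2\le K\|a-a'\|_2\le4K\|v\|_2/Z.$$

The totals of $v$ and $h$ therefore differ by at most $16K^2N/Z=\eta/2$. Since $\theta\hat s(\theta)=(\theta/Z)\sum_iv_i$, the claim follows. ∎

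### D.5 Completing the proof

Apply Lemma D4 to the game of Lemma D3, with $\eta=\Delta/2$. The resulting instance has

$$L=M^{O(1)},\qquad R=\Theta\big(M^{10}\lambda^{-2D}m^{2D}\big). \tag{11}$$

Use the formula test, and let $(C,\theta)$ be $\eta$-optimal. If the formula is unsatisfiable, Lemmas D2–D4 give

$$\theta\hat s(\theta)\le\Lambda+\tfrac94\Delta.$$

If it is satisfiable, they give

$$\theta\hat s(\theta)\ge\Phi(C,\theta)\ge\Lambda+4\Delta-\tfrac14\Delta-\tfrac12\Delta=\Lambda+\tfrac{13}4\Delta.$$

Truncate $\theta$ to $L^{O(1)}$ digits and evaluate the revenue as in Appendix B, with total error at most $\Delta/4$. This decides satisfiability.

**Part 1.** For a formula on $n$ variables, take $n_0=1$ and $D=n$. Then $M$ is linear in the number of variables and clauses, so the reduction runs in polynomial time.

**Part 2.** Take a $k$-CNF formula on $n$ variables, with $k$ fixed and no repeated clauses. Set $D=n_0=\lceil\sqrt n\rceil$, adding unused variables as needed. The number of clauses is polynomial in $n$, so it is at most $mD$ for large $n$. Thus $M=O(mD)$ and $1/\lambda=O(D)$. By (11),

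$$L=2^{O(\sqrt n)},\qquad R=2^{2n+O(\sqrt n\log n)}.$$

An algorithm with running time $L^{O(1)}R^{1/2-\epsilon}$, where $0<\epsilon<1/2$, would decide $k$-SAT in time $2^{(1-2\epsilon)n+o(n)}$ for every $k$. This contradicts SETH.

**Part 3.** Use the hat tests, with $n_0=D\to\infty$. The $1/(2\tau)$ instances share the values of $N,\delta,\overline C,\overline\theta,\eta$. By (11), $1/\tau=R^{1-o(1)}$ and $L=R^{o(1)}$.

Each price determines a value of $x$, at which at most one $f_j$ is positive. Answer every query with the common linear revenue of the tests that vanish at $x$. By Lemmas D3 and D4, this answer is valid for all instances but at most one.

Suppose the algorithm makes fewer than $1/(2\tau)-1$ queries. Then some $f_j$ vanishes at all queried prices and at the returned price, and all answers are valid for instance $j$. On that instance, the returned pair earns at most $\Lambda+\frac94\Delta$, while an $\eta$-optimal pair earns at least $\Lambda+\frac{13}4\Delta$. So the algorithm fails on instance $j$. ∎

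## References

Aydinoglu, A., Fazlyab, M., Morari, M., Posa, M., 2020. Stability analysis of complementarity systems with neural network controllers. arXiv:2011.07626.

Basu, S., Pollack, R., Roy, M.-F., 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Berner, J., Grohs, P., Voigtlaender, F., 2022. Learning ReLU networks to high uniform accuracy is intractable. arXiv:2205.13531.

Birman, M.Š., Solomyak, M.Z., 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* 2.

Bracale, D., Michailidis, G., 2026. Equilibrium and pricing in consumer networks with nonlinear utilities: An online shape-constrained learning approach. arXiv:2605.14193.

Candogan, O., Bimpikis, K., Ozdaglar, A., 2012. Optimal pricing in networks with externalities. *Operations Research* 60.

Chen, W., Lu, P., Sun, X., Tang, B., Wang, Y., Zhu, Z.A., 2011. Optimal pricing in social networks with incomplete information. *WINE*; arXiv:1007.1501.

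Facchinei, F., Pang, J.-S., 2003. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.

Giesen, J., Müller, J., Laue, S., Swiercy, S., 2012. Approximating concavely parameterized optimization problems. *NIPS*.

Impagliazzo, R., Paturi, R., 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62.

Kato, T., 1972. Schrödinger operators with singular potentials. *Israel Journal of Mathematics* 13.

Keles, F.D., Hegde, C., 2023. On the fine-grained hardness of inverting generative models. arXiv:2309.05795.

Mairal, J., Yu, B., 2012. Complexity analysis of the Lasso regularization path. *ICML*.

Pang, J.-S., Chandrasekaran, R., 1985. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Mathematical Programming Study* 25.

Sakr, A., Araldo, A., Başar, T., Chahed, T., 2026. Shared infrastructure investment and pricing: Stackelberg equilibria in risk-aware take-or-pay contracts. arXiv:2606.12167.

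Savaré, G., 1996. On the regularity of the positive part of functions. *Nonlinear Analysis* 27.

Sugishita, N., Carvalho, M., 2025. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

Telgarsky, M., 2016. Benefits of depth in neural networks. *COLT*.

Yarotsky, D., 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
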